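\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\et}{e_{\mathrm{th}}}
\newcommand{\qq}{q^{-1}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1:} \textit{#2}\par}

\begin{document}

\title{Adaptive Tracking of Minimum-Phase Plants over a Hybrid Bus:\\
The Optimal Deterministic Competitive Ratio Is $\log_2 d+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hybrid bus offers a control loop scarce time-triggered slots with unit delay and an event-triggered segment with delay $d$. We count the cycles in which the loop uses a slot or exceeds its error tolerance. For single-input single-output minimum-phase plants of relative degree one, with bounded references and disturbances, we construct one adaptive controller that keeps all signals bounded. For any prescribed $\gamma>0$, its count is at most $\log_2d+2+\gamma$ times that of any delay-scheduled fading-memory controller designed for the true plant, with slots placed in hindsight, plus a constant independent of the horizon. The benchmark is held to a strictly smaller tolerance. No excitation, dwell time or bound on the order or parameters is needed. The factor is optimal, up to an additive constant, among deterministic designs with uniformly bounded signals. This remains true against the ordinary causal scheme with known parameters, when only one pole of a second-order plant is uncertain. The construction is not computationally efficient.
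\end{abstract}

\section{Introduction}

Control applications in a vehicle or a production line commonly share one bus. Protocols such as FlexRay divide it into a time-triggered (TT) segment, which is fast but has few slots, and an event-triggered (ET) segment, which is cheap but slow. A loop can run on the ET segment and ask for a TT slot when its error is large. The number of such requests determines how many applications the bus can carry \cite{Masrur}.

Voit and Annaswamy \cite{VA} posed this co-design problem for plants with unknown parameters, with the aim of tracking well while using as few bus resources as possible. They switch between two adaptive controllers of the type in \cite{GRC} according to a threshold on the tracking error. Their main theorem asserts boundedness when the reference has a constant order of richness and the disturbance is a train of well-separated impulses. It does not say how many slots are used, or how many are necessary.

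Later work treats the two sides of this question separately. On the adaptive side, Miller and Shahab \cite{MS} prove convolution bounds for a fixed delay, a known compact parameter set and a known sign of the input gain. Ho et al.\ \cite{Ho} bound the number of violations of a specification when a robust controller for the true model would violate it only finitely often. On the communication side, the choice between fast costly links and slow cheap ones has been optimized for known plants with Gaussian noise \cite{Maity}. Model learning has been triggered from communication statistics \cite{ST}, and event-triggered control has been compared with periodic control in the worst case \cite{AH}. The closest performance criterion is that of Yi and Zhang \cite{YZ}. They keep a remote copy of a signal within a tolerance, using a number of messages that is logarithmically competitive with the offline optimum. Their problem has no plant to stabilize or learn and no slow channel.

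This paper compares an adaptive co-design, on each individual disturbance, with co-designs that know the plant. The cost is the number of cycles that use a slot or are out of tolerance. Plants are scalar, minimum phase and of relative degree one, signals are bounded, designs are deterministic, and ratios are taken up to additive constants. We prove three results.
\begin{itemize}
\item The threshold protocol of \cite{VA}, with a new controller, is within a factor $\log_2d+2+\gamma$ of every delay-scheduled fading-memory controller under every slot schedule, provided that the benchmark has a strictly smaller tolerance (Theorem~\ref{thm:main}).
\item For large $d$, no design with uniformly bounded signals achieves a factor below $\lfloor\log_2(d/5)\rfloor$, even against the usual causal scheme with known parameters. An arbitrarily small uncertainty in one unstable pole suffices, and no fixed relaxation of the tolerance helps (Theorem~\ref{thm:lower}).
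\item If the plant and the benchmark controller are known and only the schedule is chosen in hindsight, the optimal factor for the worst such controller is exactly $\lfloor\log_2d\rfloor+1$ (Theorem~\ref{thm:known}).
\end{itemize}
Thus, in the worst case, not knowing the plant costs about as much as not knowing the future, and not knowing either costs almost nothing more.

Several tools are borrowed. Halving and weighted majority are from \cite{L,LW}. Weighted medians with multiplicative updates are used for corrupted search in \cite{PPS}. The division into phases is standard in competitive analysis and appears in \cite{YZ}. Stabilization by searching a dense list goes back to \cite{Mar,FB}. The lower bounds exploit the information carried by transmission times, a theme of \cite{Kho}.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:controller} describes the controller and proves the three theorems. Section~\ref{sec:summary} gives a summary.

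\section{Problem Formulation}\label{sec:problem}

\subsection{The plant model}

Each application is described by
\begin{equation}\label{eq:plant}
A(\qq)y(k)=B(\qq)u(k-1)+w(k),
\end{equation}
where $\qq$ is the backward shift, $A=1+\sum_{l=1}^{m_1}a_lq^{-l}$ and $B=\sum_{l=0}^{m_2}b_lq^{-l}$. The output should follow a reference $r$, and $e=y-r$ is the tracking error. We set $y(k)=u(k-1)=w(k)=r(k)=0$ for $k\le0$. Other initial conditions amount to changing finitely many values of $w$. The signals $r,w$ have \emph{size $S$} if $|r(k)|,|w(k)|\le S$ for all $k$.

\begin{ass}\label{ass:mp}
$b_0\ne0$, and all zeros of $z^{m_2}B(z^{-1})$ lie in the open unit disk.
\end{ass}

The orders, the coefficients and $S$ are unknown. Write $1/A=\sum_{l\ge0}f_lq^{-l}$ and $F_a=\sum_{l<a}f_lq^{-l}$, and define the polynomial $\alpha_a$ by $1=F_aA+q^{-a}\alpha_a$. Multiplying \eqref{eq:plant} by $F_a$ gives the predictor form
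\begin{equation}\label{eq:pred}
y(k)=\theta_a^T\Phi_a(k)+F_aw(k),\qquad
\theta_a^T\Phi_a(k):=\alpha_ay(k-a)+F_aBu(k-1).
\end{equation}
The regressor $\Phi_a(k)$ contains outputs up to time $k-a$ and inputs up to time $k-1$. The coefficient of $u(k-1)$ is $b_0$. For fixed orders, $\theta_a$ depends continuously on $(A,B)$.

\subsection{The bus model}

A \emph{schedule} is a set $R$ of positive integers, the times at which the application uses a TT slot. A slot at time $k$ delivers all outstanding samples, including $y(k)$, before $u(k)$ is computed. Otherwise samples arrive through the ET segment with delay $d\ge1$. The \emph{age} of the data at time $k$ is therefore
\[
a_R(k)=\min\bigl\{d,\;k-\max\{s\in R\cup\{0\}:s<k\}\bigr\}.
\]
The input $u(k-1)$ may depend on outputs up to time $k-a_R(k)$, on earlier inputs, on the reference up to time $k$, and on $R\cap[1,k-1]$. Constant ages $1$ and $d$ are the TT and ET modes of \cite{VA}, with inputs indexed by the time at which they are applied.

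\begin{definition}
A \emph{causal co-design} consists of a deterministic rule for $u(k-1)$ with this information and a deterministic rule that decides whether $k\in R$ from $y$ and $r$ up to time $k$. For a tolerance $\et>0$, its cost is
\[
J(T)=\#\{1\le k\le T:\ k\in R\ \text{ or }\ |e(k)|>\et\}.
\]
\end{definition}

\subsection{Baseline co-designs with known parameters}

A controller that knows the plant can recover $w$ up to time $k-a$ from data of age $a$. It cannot affect the term $F_aw(k)$ in \eqref{eq:pred}, but it can assign the other term freely.

\begin{definition}\label{def:base}
A \emph{baseline controller} $Q$ is a family of functions $Q_{a,k}$, $1\le a\le d$, periodic in $k$, of the sequences $(w(k-a-l))_{l\ge0}$ and $(r(k-l))_{l\ge0}$. For every $S$, each function is continuous in the product topology on sequences bounded by $S$. Under a schedule $R^\circ$, the controller applies the input that solves $\theta_a^T\Phi_a(k)=r(k)+Q_{a,k}$ with $a=a_{R^\circ}(k)$.
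\end{definition}

The continuity requirement is that of fading memory \cite{BC}. For example, $Q_{a,k}$ may represent any stabilizing linear time-invariant design for delay $a$, including one with an internal model. Nonlinear and periodic designs are also allowed. The controller depends on the schedule only through the current age, which is what we mean by \emph{delay-scheduled}. Its tracking error and its cost at a tolerance $\varepsilon$ are
\begin{equation}\label{eq:base}
\begin{split}
e^\circ(k)&=F_aw(k)+Q_{a,k},\qquad a=a_{R^\circ}(k),\\
J^\circ(T)&=\#\{1\le k\le T:\ k\in R^\circ\ \text{ or }\ |e^\circ(k)|>\varepsilon\}.
\end{split}
\end{equation}
The schedule $R^\circ$ may be chosen with knowledge of the entire disturbance.

The \emph{ideal scheme} is the special case $Q=0$, $R^\circ=\{k:|e^\circ(k)|>\varepsilon\}$. It is causal. It combines the threshold rule with the predictive control law for the true parameters, and is the known-parameter counterpart of the design in \cite{VA}.

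\section{The Switching Adaptive Controller}\label{sec:controller}

\subsection{Hybrid communication protocol}

The application requests a slot at time $k$ exactly when $|e(k)|>\et$. Since other applications compete for the bus, we allow any request to be refused:
\begin{equation}\label{eq:protocol}
R\subseteq\{k:|e(k)|>\et\}.
\end{equation}
If all requests are granted, then $J(T)=|R\cap[1,T]|$.

\subsection{Controller design}\label{sec:design}

The controller has two parts. A \emph{guard} confines the input to an interval and ensures boundedness. A weighted vote among \emph{predictors} selects a point of that interval. Given $\gamma>0$, define $\beta\in(0,\frac12)$ by
\begin{equation}\label{eq:beta}
\frac{\log_2d+2}{1-2\beta}=\log_2d+2+\gamma .
\end{equation}

\emph{The guard.} Fix a list $(A_i,B_i)_{i\ge1}$ in which every model \eqref{eq:plant} with rational coefficients and $b_0\neq0$ occurs infinitely often. Guard $1$ is activated at the start. On activation, guard $i$ receives a radius $\rho_i$, equal to $i$ plus the largest magnitude of any input or output known to the controller. While it is in force, let $\hat y_g(k)$ be the prediction $\theta_a^T\Phi_a(k)$ of the model $(A_i,B_i)$ at the age $a=a_R(k)$. Let $u^\pm$ be the values of $u(k-1)$ for which $\hat y_g(k)=r(k)\pm\rho_i$.

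Time $k$ is an \emph{alarm} if $|y(k)-\hat y_g(k)|>\rho_i$. As soon as a delivered sample reveals an alarm of the current guard, the next guard is activated.

\emph{The predictors.} A predictor $h$ consists of a period and, for each $a\le d$ and each residue of $k$ modulo the period, a polynomial with rational coefficients in finitely many of the variables
\[
y(k-a-l),\quad u(k-1-l),\quad r(k-l),\qquad l\ge0 .
\]
Its value is denoted by $\hat y_h(k,a)$. There are countably many predictors. Fix numbers $\pi_h>0$ with sum $1$.

Each predictor has a weight $\omega_h$, initially $\pi_h$, and a nonempty set $G_h$ of integers, initially $\{0\}$. An element $c\in G_h$ is a \emph{guess} of the time of the baseline's latest slot. It predicts
\[
p_{h,c}(k)=\hat y_h\bigl(k,\min\{d,k-c\}\bigr).
\]
Guesses never exceed the latest element of $R\cup\{0\}$, so these predictions use only available data. They are continuous functions of the input $u=u(k-1)$ that is about to be chosen.

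\emph{The input.} Let $x_h^+(u)$ be the fraction of guesses in $G_h$ with $p_{h,c}(k)\le r(k)$, and let $x_h^-(u)$ be the fraction with $p_{h,c}(k)\ge r(k)$. Put $\ell(x)=\min\{2,-\log_2(1-x)\}$, with $\ell(1)=2$, and
\begin{equation}\label{eq:U}
U^\pm=\Bigl\{u:\ \sum_h\omega_h\,\ell(x_h^\pm(u))\ge\sum_h\omega_h\Bigr\}.
\end{equation}
The control law is
\begin{equation}\label{eq:law}
u(k-1)=\begin{cases}
u^+&\text{if }u^+\in U^+,\\
u^-&\text{if }u^+\notin U^+\text{ and }u^-\in U^-,\\
\text{the least point of }U^+\cap U^-\text{ between }u^-\text{ and }u^+&\text{otherwise.}
\end{cases}
\end{equation}
Step 1-1 below shows that the last point exists.

\emph{The update.} Weights and guesses change only at times $k\in R$. If $e(k)>\et$, every $h$ discards its guesses with $p_{h,c}(k)\le r(k)$. If $e(k)<-\et$, it discards those with $p_{h,c}(k)\ge r(k)$. If $x$ is the discarded fraction, then $h$ suffers the \emph{loss} $\ell(x)$, and
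\begin{equation}\label{eq:update}
\omega_h\leftarrow(1-\beta\ell(x))\,\omega_h .
\end{equation}
If $G_h$ has become empty, it is \emph{reset} to $\{k-d+1,\dots,k\}$.

\subsection{Main result}

\begin{thm}\label{thm:main}
Fix $d\ge1$, $\et>0$ and $\gamma>0$. Apply the controller of Section~\ref{sec:design}, with any schedule satisfying \eqref{eq:protocol}, to a plant satisfying Assumption~\ref{ass:mp}. Then the following hold for every $S$.
\begin{enumerate}
\item[(i)] There is an $M$ such that $|y(k)|,|u(k)|\le M$ for all $k$ and all signals of size $S$.
\item[(ii)] For every baseline controller $Q$ and every $0\le\varepsilon<\et$ there is a $C$ such that
\begin{equation}\label{eq:main}
|R\cap[1,T]|\le(\log_2d+2+\gamma)\,J^\circ(T)+C
\end{equation}
for all signals of size $S$, all schedules $R^\circ$ and all $T$.
\end{enumerate}
Neither $M$ nor $C$ depends on which requests are granted.
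\end{thm}

The idea is as follows. Some predictor reproduces the baseline's error from our own data, provided that it is told the time of the baseline's latest slot. Only $d$ such times need to be distinguished, since older slots are superseded by the ET segment. Discarding all $d$ guesses costs that predictor at most $\log_2d+2$ in loss, and proves that the baseline has incurred a cost. The input is chosen so that each of our slots, with finitely many exceptions, costs the average predictor at least one unit of loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are three stages. Stage 1 shows that the loop is well defined and bounded. Stage 2 finds a predictor with small loss. Stage 3 compares the number of slots with that loss.

\medskip\noindent\textsc{Stage 1.}

\step{1-1}{The law \eqref{eq:law} is well defined.}
Each $x_h^\pm$ is an average of indicators of closed sets, and so is upper semicontinuous. The function $\ell$ is continuous, nondecreasing and bounded, and the weights are summable. Hence the left side of the inequality in \eqref{eq:U} is upper semicontinuous, and $U^\pm$ are closed.

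Since $x_h^++x_h^-\ge1$, we have $(1-x_h^+)(1-x_h^-)\le\frac14$. Thus $\ell(x_h^+)+\ell(x_h^-)\ge2$, and $U^+\cup U^-=\mathbb R$. In the third case of \eqref{eq:law} it follows that $u^+\in U^-$ and $u^-\in U^+$. The segment between these points is connected, so its intersection with $U^+\cap U^-$ is nonempty and compact.

In every case, \eqref{eq:law} gives
\begin{equation}\label{eq:tube}
|\hat y_g(k)-r(k)|\le\rho_i .
\end{equation}

\step{1-2}{There is a guard $i^*$, depending only on the plant, $d$ and $S$, that never has an alarm.}
In this step $c_1,c_2,c_3$ depend only on the plant and $d$. Let $k_i$ be the first time at which guard $i$ is in force. When it is activated, all earlier inputs and all but at most $d-1$ earlier outputs are known, and are bounded by $\rho_i$. By \eqref{eq:plant}, the remaining outputs are bounded by a constant times $S+\rho_i$.

Suppose that guard $i$ is in force at time $k$ and that none of $k_i,\dots,k-1$ is an alarm. By \eqref{eq:tube}, $|y|\le S+2\rho_i$ at those times. Since $1/B$ is stable, \eqref{eq:plant} yields
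\begin{equation}\label{eq:apriori}
|y(l)|,\ |u(l-1)|\le c_1(S+\rho_i),\qquad l<k .
\end{equation}

Now let $(A_i,B_i)$ have the same orders as the plant, and suppose that its predictor vectors are within $\delta$ of $\theta_1,\dots,\theta_d$, where $\delta\le\min\{1,|b_0|/2\}$. Solving \eqref{eq:tube} for $u(k-1)$ and using \eqref{eq:apriori} gives $\|\Phi_a(k)\|\le c_2(S+\rho_i)$. By \eqref{eq:pred},
\[
|y(k)-\hat y_g(k)|\le c_3S+\delta c_2(S+\rho_i).
\]
Take $\delta\le1/(4c_2)$ as well. The list contains such a model at an index $i^*\ge\max\{S,2c_3S\}$. Since $\rho_{i^*}\ge i^*$, the right side is at most $\rho_{i^*}$. So guard $i^*$, if it is reached, has no first alarm.

\step{1-3}{There are at most $di^*$ alarms, and (i) holds.}
An alarm at time $k$ is known before $u(k+d-1)$ is computed. A guard is therefore in force for at most $d$ times from its first alarm onward, which gives the count.

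Before that alarm, \eqref{eq:apriori} applies. At each of the remaining times, \eqref{eq:tube} and \eqref{eq:plant} bound the new input and output linearly in $S$, $\rho_i$ and the earlier signals. Thus, until guard $i$ is replaced, all signals are at most $\kappa_i(S+\rho_i)$, where $\kappa_i$ depends only on $i$, the plant and $d$. Finally, $\rho_1=1$ and $\rho_{i+1}\le i+1+\kappa_i(S+\rho_i)$. Induction up to $i^*$ proves (i).

\medskip\noindent\textsc{Stage 2.} Put $\eta=\et-\varepsilon>0$.

\step{2-1}{There is a predictor $h$ such that, on every closed-loop trajectory with signals of size $S$,}
\begin{equation}\label{eq:good}
\bigl|y(k)-\hat y_h(k,a)-F_aw(k)-Q_{a,k}\bigr|\le\eta\qquad\text{for all }k\ge1,\ 1\le a\le d .
\end{equation}
By \eqref{eq:pred}, we must approximate $\theta_a^T\Phi_a(k)-Q_{a,k}$. There are finitely many distinct functions $Q_{a,k}$, each continuous on a compact product of intervals. By the Stone--Weierstrass theorem, each is within $\eta/2$ of a polynomial in finitely many coordinates.

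Substitute $w(l)=Ay(l)-Bu(l-1)$ for $l\le k-a$. The result is a polynomial in the variables allowed to a predictor. These variables are bounded by $\max\{M,S\}$, so the coefficients can be made rational with a further error of at most $\eta/2$.

Fix this $h$. It does not depend on the signals or on either schedule. Let $0=s_0<s_1<s_2<\cdots$ consist of $0$ and the times at which $G_h$ is reset. Call $(s_{\nu-1},s_\nu]$ a \emph{completed phase}.

\step{2-2}{Every completed phase contains a time counted by $J^\circ$.}
Suppose that the phase $(s,s']$ contains no such time. Let $c_0$ be the largest element of $R^\circ\cup\{0\}$ not exceeding $s$, and put $c=\max\{c_0,s-d+1\}$. Then $c\in G_h$ at the start of the phase. As $R^\circ$ does not meet the phase, $a_{R^\circ}(k)=\min\{d,k-c\}$ throughout it. By \eqref{eq:base} and \eqref{eq:good},
\[
|y(k)-p_{h,c}(k)|\le|e^\circ(k)|+\eta\le\et,\qquad s<k\le s'.
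\]
A guess discarded at time $k$ satisfies $|y(k)-p_{h,c}(k)|\ge|e(k)|>\et$. So $c$ is never discarded in the phase, which contradicts the reset at $s'$.

\step{2-3}{The total loss $\mathcal L$ of $h$ up to time $T$ is at most $(\log_2d+2)J^\circ(T)$.}
An update that reduces $|G_h|$ from $n$ to $n'\ge1$ causes a loss of at most $\log_2(n/n')$. These losses add up to at most $\log_2d$ between resets, and to zero before the first reset. An update that empties $G_h$ causes a loss of $2$. If there are $\nu$ resets up to time $T$, then $\mathcal L\le\nu(\log_2d+2)$. Step 2-2 gives $\nu\le J^\circ(T)$.

\medskip\noindent\textsc{Stage 3.}

\step{3-1}{A slot that is not an alarm multiplies the total weight by at most $1-\beta$.}
Suppose that $e(k)>\et$. The second case of \eqref{eq:law} cannot have occurred, because $\hat y_g(k)=r(k)-\rho_i$ and the absence of an alarm would give $e(k)\le0$. In both other cases $u(k-1)\in U^+$. In the same way, $e(k)<-\et$ excludes the first case and gives $u(k-1)\in U^-$. The claim follows from \eqref{eq:U} and \eqref{eq:update}.

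\step{3-2}{Inequality \eqref{eq:main} holds.}
Let $N$ be the number of slots up to time $T$ that are not alarms. Weights never increase, so the total weight is then at most $\exp(-\beta N)$. Since $\ln(1-x)\ge-x/(1-2\beta)$ for $0\le x\le2\beta$, the weight of $h$ is at least $\pi_h\exp(-\beta\mathcal L/(1-2\beta))$. Therefore
\[
N\le\frac{\mathcal L}{1-2\beta}+\frac1\beta\ln\frac1{\pi_h}.
\]
Steps 1-3 and 2-3 and \eqref{eq:beta} give \eqref{eq:main} with $C=di^*+\beta^{-1}\ln(1/\pi_h)$.
\end{proof}

\begin{cor}
Let finitely many applications as in Theorem~\ref{thm:main} share $m\ge1$ slots per cycle, under any arbiter that refuses a request only when all $m$ slots are taken. Then all signals are bounded. For any baseline co-designs with tolerances below $\et$ and costs $J_p^\circ$, the number of cycles up to $T$ in which some request is refused is at most
\[
\frac{\log_2d+2+\gamma}{m}\sum_pJ_p^\circ(T)+O(1).
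\]
\end{cor}

\begin{proof}
Each such cycle contains $m$ granted slots. Sum \eqref{eq:main} over the applications.
\end{proof}

\subsection{The price of adaptation}

The baseline in Theorem~\ref{thm:main} may place its slots with knowledge of the future. The next theorem shows that the logarithm is needed even when it does not. Consider the plants
\begin{equation}\label{eq:family}
A_\lambda=(1-\qq)(1-\lambda\qq),\qquad B=1 .
\end{equation}

\begin{thm}\label{thm:lower}
Let $\lambda_0>1$ and $0<\varepsilon\le\et$. There is a $d_0$, depending only on $\lambda_0$ and $\et/\varepsilon$, such that the following holds for $d\ge d_0$. Fix a bounded reference and an open interval $I\ni\lambda_0$. Take any causal co-design whose input and output, on the plant $\lambda_0$, are bounded uniformly over disturbances with $|w|\le4(1+\lambda_0)\varepsilon$. Then there are a $\lambda\in I$ and a disturbance with $|w|\le5(1+\lambda_0)\varepsilon$ for which the cost $J^\circ(T)$ of the ideal scheme tends to infinity and
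\[
\liminf_{T\to\infty}\frac{J(T)}{J^\circ(T)}\ge\Bigl\lfloor\log_2\frac d5\Bigr\rfloor .
\]
If $\lambda_0\ge1+24\et/\varepsilon$, one may take $d_0=10$.
\end{thm}

The disturbance holds the ideal error next to its threshold for a long window. The time at which the ideal scheme triggers then depends on remote digits of $\lambda$. Different trigger times leave different small traces in the unstable mode. These traces become visible one bit at a time, and the adaptive design pays for every bit.

\begin{proof}
Put $j=\lfloor\log_2(d/5)\rfloor$, $n=2^j$ and $X=3\et$. Let $g$ be the least positive integer with $\Lambda:=\lambda_0^g\ge1+8X/\varepsilon$. Choose $d_0$ so that $j\ge1$ and $jg\le d/5$ for $d\ge d_0$. If $g=1$, then $d_0=10$ will do. We have
\begin{equation}\label{eq:room}
4n+jg\le d,\qquad 2X/(\Lambda-1)\le\varepsilon/4 .
\end{equation}
We construct the outputs one at a time, and the co-design supplies the inputs.

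\step{1}{Prediction errors.}
For given data let $w_\lambda(k)=A_\lambda y(k)-u(k-1)$. For $k>c$, let $E_\lambda(k,c)=F_{k-c}w_\lambda(k)$, with $F$ formed from $A_\lambda$. For $k\le c$, let $E_\lambda(k,c)=0$. When $0<k-c\le d$, this is the error of the ideal scheme for the plant $\lambda$ and the disturbance $w_\lambda$, if its latest slot was at $c$. Write $E=E_{\lambda_0}$. We use three facts.

(a) By \eqref{eq:pred}, $E_\lambda(k,c)=y(k)-P(\lambda)$, where the polynomial $P$ is determined by $y(c-1)$, $y(c)$ and $u(c),\dots,u(k-1)$. Its coefficient of $\lambda^{k-c}$ is $y(c)-y(c-1)$. In particular, choosing $y(k)$ is the same as choosing $E(k,c)$.

(b) For $k>c$, the filter $A_{\lambda_0}$ applied to $E(\cdot,c)$ gives $w_{\lambda_0}(k)$. Hence $|w_{\lambda_0}(k)|\le4(1+\lambda_0)\varepsilon$ whenever $|E(l,c)|\le2\varepsilon$ for all $l\le k$.

(c) For $s<c$, the difference $E(\cdot,s)-E(\cdot,c)$ solves the homogeneous plant equation after time $c$. Thus, for $k>c$,
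\[
E(k,c)=E(k,s)-E(c,s)-\bigl(E(c,s)-E(c-1,s)\bigr)\sum_{l=1}^{k-c}\lambda_0^l .
\]

\step{2}{The shape of a block.}
A block that starts after time $t_0$ consists of a \emph{window} $(t_0,t]$, where $t=t_0+2n$, followed by $j$ \emph{rounds} of length $g$. Label the $n$ \emph{trigger times} $c=t_0+2,t_0+4,\dots,t$ by the $n$ words $\sigma(c)\in\{1,2\}^j$, in the same order in every block. Put
\[
z_c=X\sum_{l=1}^j\sigma_l(c)\Lambda^{-l},\qquad
\delta_c=(\lambda_0-1)\lambda_0^{c-t-1}z_c .
\]
Then $0<\delta_c<z_c\le\varepsilon/4$. Fix $\xi>0$, the same for all blocks, with
\[
\xi<\min_c\delta_c,\qquad \xi\Bigl(1+\sum_{l=0}^d\lambda_0^l\Bigr)<\frac\varepsilon2 .
\]
By (a) and the assumed uniform bound, there is a bounded open interval $I_0\subseteq I$ containing $\lambda_0$ such that
\begin{equation}\label{eq:close}
|E_\lambda(k,c)-E(k,c)|<\xi\qquad(\lambda\in I_0,\ 0<k-c\le d),
\end{equation}
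provided that $|w_{\lambda_0}|\le4(1+\lambda_0)\varepsilon$ before time $k$. Step 4 verifies this proviso by induction on $k$.

At the start of each block we will have a time $s$ with $0\le t_0-s<2n+jg$ and a nonempty open interval $I'\subseteq I_0$, with the following properties:
\begin{itemize}
\item for every $\lambda\in I'$, the latest slot of the ideal scheme up to $t_0$ is $s$;
\item $y(s)\ne y(s-1)$, and $|E(l,s)|\le2\varepsilon$ for $l\le t_0$.
\end{itemize}
To begin, choose $w_{\lambda_0}(1)\in\{3\varepsilon/2,2\varepsilon\}$ so that $y(1)\ne0$. Since $w_\lambda(1)$ does not depend on $\lambda$, we may take $s=t_0=1$ and $I'=I_0$.

Within the block we prescribe
\begin{equation}\label{eq:script}
\begin{aligned}
&E(c-1,s)=\varepsilon-\delta_c,\qquad E(c,s)=\varepsilon+\xi_c
&&\text{for each trigger time }c,\\
&E(k,s)=\varepsilon+X\lambda_0^{k-t}\sum_{l=1}^{i}x_l\Lambda^{-l}
&&\text{for }t+(i-1)g<k\le t+ig .
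\end{aligned}
\end{equation}
The numbers $\xi_c\in(-\xi,\xi)$ are chosen in Step 3, and the digits $x_i\in\{1,2\}$ in Step 5.

\step{3}{Every trigger time is used by an open set of plants.}
By \eqref{eq:room}, $k-s\le d$ throughout the window. We shrink $I'$ as we go, so that its plants have had no slot since $s$. At time $c-1$, \eqref{eq:close} gives $0<E_\lambda(c-1,s)<\varepsilon$, so none of them triggers.

At time $c$ we have $E_\lambda(c,s)=y(c)-P(\lambda)$, and $P$ is nonconstant by (a). Choose $y(c)\ne y(c-1)$ so that $y(c)-\varepsilon$ lies in the interior of $P(I')$. Then $E_\lambda(c,s)-\varepsilon$ vanishes somewhere in $I'$ and takes both signs there. By \eqref{eq:close}, $|\xi_c|<\xi$, and $E_\lambda(c,s)>0$ on $I'$.

Let $I_c$ be a nonempty open interval, with closure in $I'$, on which $E_\lambda(c,s)>\varepsilon$. Its plants trigger at $c$. Replace $I'$ by a nonempty open subinterval on which $E_\lambda(c,s)<\varepsilon$.

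\step{4}{The plants in $I_c$ do not trigger again in the block while $x_1,x_2,\dots$ agree with $\sigma(c)$.}
By (c) and \eqref{eq:script},
\[
E(k,c)=E(k,s)-\varepsilon-z_c\bigl(\lambda_0^{k-t}-\lambda_0^{c-t}\bigr)-\xi_c\sum_{l=0}^{k-c}\lambda_0^l .
\]
For $c<k\le t$, both $|E(k,s)-\varepsilon|$ and $z_c(\lambda_0^{k-t}-\lambda_0^{c-t})$ are at most $\varepsilon/4$. In round $i$, if $x_l=\sigma_l(c)$ for $l\le i$, then
\[
\bigl|E(k,s)-\varepsilon-z_c\lambda_0^{k-t}\bigr|
=X\lambda_0^{k-t}\sum_{l>i}\sigma_l(c)\Lambda^{-l}\le\frac{2X}{\Lambda-1}\le\frac\varepsilon4,
\]
and $z_c\lambda_0^{c-t}\le\varepsilon/4$. In both cases $k-c\le d$, so the choice of $\xi$ gives $|E(k,c)|<\varepsilon-\xi$. By \eqref{eq:close}, $|E_\lambda(k,c)|<\varepsilon$ on $I_c$, as claimed.

Fact (b) now gives $|w_{\lambda_0}(k)|\le4(1+\lambda_0)\varepsilon$. In the window we apply it to $E(\cdot,s)$. In a round we apply it to $E(\cdot,c)$ for any $c$ whose word agrees with the digits so far. Thus the proviso of \eqref{eq:close} passes from each time to the next, for every choice of the digits.

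\step{5}{The digit $x_i$ can be chosen so that round $i$ contains a time counted by $J$.}
Suppose that neither value of $x_i$ produces a slot or a violation in the round. Since $g\le d$, no sample from the round reaches the controller in time to affect an output of the round. The inputs are therefore the same in both cases. By (a) and \eqref{eq:script}, the two outputs at the end of the round differ by $X=3\et$. They cannot both be within $\et$ of the reference.

\step{6}{Conclusion.}
At the end of the block, let $c$ be the trigger time whose word is $(x_1,\dots,x_j)$. By Steps 3 and 4, the next block can start with $s=c$ and $I'=I_c$. The successive intervals are bounded, and each contains the closure of the next. They therefore have a common point $\lambda$.

The co-design is deterministic, so on the plant $\lambda$ with the disturbance $w_\lambda$ it produces exactly the constructed data. By \eqref{eq:close} with $c=k-1$, we have $|w_\lambda|\le4(1+\lambda_0)\varepsilon+\xi\le5(1+\lambda_0)\varepsilon$. In every block the ideal scheme has cost exactly $1$, and the co-design has cost at least $j$.
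\end{proof}

\subsection{The case of a known plant}

\begin{thm}\label{thm:known}
Let the plant satisfy Assumption~\ref{ass:mp} and be known. Let $0\le\varepsilon\le\et$ and $j=\lfloor\log_2d\rfloor$.
\begin{enumerate}
\item[(i)] For every baseline controller $Q$ there is a causal co-design that keeps all signals bounded and satisfies $J(T)\le(j+1)J^\circ(T)$ for all bounded $r,w$, all $R^\circ$ and all $T$.
\item[(ii)] There is an affine baseline controller $Q$ with the following property. For every causal co-design and every bounded reference, there are a bounded disturbance and a schedule $R^\circ$ such that $J(T)-\mu J^\circ(T)$ is unbounded above for every $\mu<j+1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take a slot whenever $|e(k)|>\et$. Use the single exact predictor $\theta_a^T\Phi_a(k)-Q_{a,k}$, with guesses discarded and reset as before. All its predictions have slope $b_0$ in $u(k-1)$, so the input can be chosen to make $r(k)$ their lower median. Then $e(k)$ equals one of the bounded quantities $F_aw(k)+Q_{a,k}$, and $u$ is bounded by Assumption~\ref{ass:mp}.

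Every slot discards at least half of the guesses. The first phase therefore has one slot, each later completed phase has at most $j+1$, and an unfinished phase after a reset has at most $j$. Step 2-2 applies with $\eta=0$ and gives the bound.

(ii) Put $X=3\et$. Divide time into blocks of length $2d+m_1$, and number the times within each block from $1$. We take $w=Av$, where $v\in\{0,X\}$ at positions $d,\dots,d+j$ and $v=0$ elsewhere.

Define a periodic table $P(k,a)$ as follows. If $a<d$ and $c=k-a\in\{1,\dots,2^j\}$, set $P(k,a)=X$ for $k=d$. For $k=d+i$ with $1\le i\le j$, under the same conditions, set it to $X$ times the $i$-th least significant binary digit of $c-1$. All other entries are zero.

Let $Q_{a,k}=\alpha_av(k-a)-P(k,a)$, where each $v(l)$ is expressed as $\sum_if_{l-i}w(i)$, summed from the start of its block up to $l$. This expression is valid because $v$ vanishes at the last $m_1$ positions of every block. Thus $Q$ is affine, periodic and of finite memory. Since $v(k)=\alpha_av(k-a)+F_aw(k)$, we get $e^\circ(k)=v(k)-P(k,a)$.

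For the causal co-design, $e(k)-v(k)$ is determined by the reference and the inputs before $v(k)$ is chosen. One of the values $v(k)\in\{0,X\}$ therefore forces $|e(k)|>\et$. Choose such a value at position $d$.

If it is $0$, keep $v=0$ for the rest of the block. The baseline takes no slot and has cost $0$.

If it is $X$, force violations at the next $j$ positions too. The values chosen there spell out $c-1$ for some $c\le2^j\le d$. Give the baseline one slot, at position $c$. Its age at position $d+i$ is below $d$ when $i<c$, and the $i$-th digit of $c-1$ is zero when $i\ge c$. So $e^\circ=0$ throughout the block, except at the slot itself when $c=d$. The two costs are at least $j+1$ and exactly $1$.

At the ends of the blocks we have $J\ge(j+1)J^\circ$ and $J\to\infty$, which proves (ii).
\end{proof}

\subsection{Comments on the main result}

\emph{Sharpness.} For $0<\varepsilon<\et$, the infimum of the factors attainable against all baselines lies between $\lfloor\log_2d\rfloor+1$ and $\log_2d+2$. Against the ideal scheme alone, for $d\ge10$ and designs with property (i) of Theorem~\ref{thm:main}, it lies between $\lfloor\log_2(d/5)\rfloor$ and $\log_2d+2$. The gaps are smaller than $2$ and $6$, respectively. We have not determined the exact constants for unknown plants.

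\emph{Certainty equivalence is not competitive.} Let $A=1-\qq$, $B=1$, $d\ge2$ and $w=Av$, where $v(k)=2\et\,(k\bmod d)$ for $k\ge0$ and $v(k)=0$ for $k<0$. Then $F_aw(k)=v(k)-v(k-a)$. The ideal scheme triggers at time $1$ and at every later time. The same control law with no slots at all has zero error from time $d$ onward. Perfect parameter estimates can thus lock a loop into TT mode on a disturbance for which, by Theorem~\ref{thm:main}, our controller uses finitely many slots.

\emph{Impulse disturbances.} Suppose that $w$ is a bounded impulse train plus a background of magnitude at most $\varepsilon/\sum_{l<d}|f_l|$, with $\varepsilon<\et$. Taking $Q=0$ and letting $R^\circ$ be the set of impulse times makes $J^\circ$ equal to the number of impulses. Theorem~\ref{thm:main} then gives boundedness and a slot count proportional to that number, plus a constant, without the richness and dwell-time assumptions of \cite{VA}. We do not claim that the factor is optimal for this special class.

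\emph{Limitations.} The controller sums over countably many predictors and searches a dense list of guards, so $M$ and $C$ may be very large. As in \cite{VA}, messages carry real numbers without quantization. The lower bounds concern deterministic designs and worst-case disturbances.

\section{Summary}\label{sec:summary}

We compared adaptive co-designs on a hybrid bus with co-designs that know the plant, counting the cycles that use a TT slot or are out of tolerance. For scalar minimum-phase plants of relative degree one and bounded signals, a threshold protocol and a voting controller keep the loop bounded. Up to an additive constant, they are within a factor $\log_2d+2+\gamma$ of every delay-scheduled fading-memory baseline with a smaller tolerance, under every schedule. For deterministic designs with uniformly bounded signals, a factor $\log_2d-O(1)$ is unavoidable even against the causal known-parameter scheme. An efficient implementation, randomized designs and non-minimum-phase plants are left open.

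\end{document}
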